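# Short Proofs of Nearly-tight Bounds for Deep Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang & Zhang (2023) established two capacity-based generalization bounds for deep kernel learning, one for deep kernel machines and one for deep multiple kernel machines. Their proofs multiply covering numbers across layers and then invoke a uniform convergence theorem or an entropy integral. We prove both bounds, with their stated constants, without using any of these results. The first follows from rounding the layers and counting. For the second, we ask random threshold questions about the kernel that maximizes the Rademacher chaos and follow its conditional mean. Sauer's lemma limits both the number of values of this mean and its error, and one moment inequality finishes the proof. The Rademacher chaos complexity is thereby bounded by $42A^2d$ in place of $220eA^2ld\ln l$, where $A^2$ bounds the kernels, $d$ is the kernel pseudo-dimension and $l$ is the depth.

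## 1. Introduction

Deep models often predict well even though they are flexible enough to memorize their training data. Capacity-based analysis asks how much of this can be explained by the hypothesis space alone, and in particular what price is paid for depth.

In deep kernel learning (DKL) the nonlinear maps are given implicitly by kernels, so arguments that rely on an explicit activation function are unavailable. Zhang & Zhang (2023) used pseudo-dimensions instead. For sample size $n$, their Theorem 4.3 gives the rate $\widetilde O(\sqrt{ld/n})$ for deep kernel machines (DKMs). Their Theorem 5.4 gives the rate $O(\sqrt{ld\ln l/n})$ for deep multiple kernel machines (DMKMs).

The second theorem is the harder one, since it contains no factor $\ln n$. That difficulty is delegated to two theorems of Ying & Campbell (2010), a covering number estimate and an entropy integral for Rademacher chaos. Merely applying those theorems more efficiently would leave the real work untouched. We replace both by one short argument. Our contributions are as follows:

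- We prove the DKM bound by one count and one exponential moment.
- We bound the Rademacher chaos complexity directly from Sauer's lemma, with no net, packing estimate or entropy integral.
- We deduce the DMKM bound with a smaller constant and without the factor $l\ln l$.

Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 treat DKMs and DMKMs, independently of each other. Section 6 adds a variant for layerwise dimensions. Section 7 compares the proofs and Section 8 concludes. Complete proofs are in the appendix.

## 2. Related Work

We recall first the bounds being reproved and then the sources of our techniques.

### 2.1. Capacity-based Generalization Bounds for Kernel Learning

Srebro & Ben-David (2006) analyzed learned kernels through the kernel pseudo-dimension, with logarithmic factors in $n$. Ying & Campbell (2010) obtained bounds free of such factors through the Rademacher chaos complexity, and Lei & Ding (2014) refined their entropy integral. The work of Ying and Campbell is the closest to ours, and we keep their Cauchy–Schwarz reduction to a chaos. Zhang & Zhang (2023) combined their estimates with a product rule for covers. Discretizing a network layer by layer is classical (Haussler, 1992; Anthony & Bartlett, 1999). Section 4 is a stripped-down use of that idea and of the double sample of Vapnik & Chervonenkis (1971).

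### 2.2. Information-theoretic Methods for Suprema

Dudley (1978) and Haussler (1995) used random samples of coordinates to bound packing numbers of VC classes. Haussler, Kearns & Schapire (1994) bounded Bayesian prediction error by information gain, and total information gain by Sauer's lemma. Our Lemma 5.1 is their argument applied to thresholds. It is also related to the pinning lemma (Montanari, 2008). Asadi, Abbe & Verdú (2018) and Zhou, Tian & Liu (2022) chain along increasingly informative descriptions of a random index, and the latter recover the VC rate in their framework. Zadik (2026) uses Bayesian estimation to prove the majorizing measure theorem. What we add is the choice of chain: the conditional means under random threshold queries, which make a separate covering theorem unnecessary.

## 3. Preliminaries

Let $D=\{(x_j,y_j)\}_{j=1}^n$ be an i.i.d. sample from a distribution on $\mathcal X\times\{-1,1\}$. For $\gamma>0$ let $\psi(u)=\min\{1,\max\{0,1-u/\gamma\}\}$. A machine is identified with its real-valued score $f$, whose expected and empirical risks are

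$$\mathcal E(f)=\mathbb E\,\psi(yf(x)),\qquad \widehat{\mathcal E}_D(f)=\frac1n\sum_{j=1}^n\psi(y_jf(x_j)).$$

Throughout, $0<\delta<1$, $d\ge1$ is an integer, and $\epsilon_1,\dots,\epsilon_n$ are independent uniform signs. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. As usual, suprema over function classes are assumed measurable.

### 3.1. Deep Kernel Learning

**Deep kernel machines.** An *$(l,d,B)$-chain class* on a set $\Omega$ consists of compositions $c_l\circ\dots\circ c_1$, where $c_1:\Omega\to[-B,B]$, the maps $c_2,\dots,c_l:[-B,B]\to[-B,B]$ are 1-Lipschitz, and each $c_i$ ranges over a class of pseudo-dimension at most $d$ (Definition 3.1).

With $B=A$ and $d=d^{\rm p}_{\max}$, the largest pseudo-dimension of a layer, these are the properties of DKMs used by Zhang & Zhang (2023, Appendices B.1–B.2). There each layer is treated as a bounded, real-valued, 1-Lipschitz function in a reproducing kernel Hilbert space (RKHS), so its feature map is part of $c_i$.

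The definition also covers the machines $x\mapsto\langle w,\Phi^l(x)\rangle$ of their Section 3.1, where $\Phi^l$ is a fixed composition of Hilbert-valued kernel maps. Take $c_1$ to be the whole machine and the other layers to be identities. Precomposing the output layer with a fixed map cannot increase its pseudo-dimension.

**Deep multiple kernel machines.** Starting from a domain $\mathcal K^1$ of base kernels, the domain $\mathcal K^i$ consists of valid kernels $g^i\circ h^{i-1}(K_1,\dots,K_m)$ with $K_1,\dots,K_m\in\mathcal K^{i-1}$. Here $h^{i-1}$ combines kernels and $g^i$ transforms the result. All kernels satisfy $K(x,x)\le A^2$, and hence $|K(x,x')|\le A^2$. Following Zhang and Zhang, $d^{\rm k}_{\max}$ is the largest kernel pseudo-dimension of $\mathcal K^1,\dots,\mathcal K^l$.

For a regularization parameter $\lambda>0$, the hypothesis space is the one in their Appendix C.2:

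$$\mathcal B_\lambda=\{f\in\mathcal H_K:\ K\in\mathcal K^l,\ \|f\|_{\mathcal H_K}\le1/\lambda\},$$

where $\mathcal H_K$ is the RKHS of $K$. It contains every minimizer of $\widehat{\mathcal E}_D(f)+\lambda\|f\|_{\mathcal H_K}$, and all machines of norm at most one when $\lambda\le1$.

### 3.2. Related Complexity Measures

**Definition 3.1** (pseudo-dimension). The pseudo-dimension of a class $\mathcal G$ of real functions on $\Omega$ is the largest number of pairs $(\omega_s,t_s)\in\Omega\times\mathbb R$ on which the bits $\mathbf 1[g(\omega_s)>t_s]$, $g\in\mathcal G$, realize every string. For kernels, with $\Omega=\mathcal X\times\mathcal X$, it is called the kernel pseudo-dimension.

**Definition 3.2** (Rademacher chaos complexity). For a class $\mathcal G$ of functions on $\mathcal X\times\mathcal X$,

$$\hat U_D(\mathcal G)=\frac1n\,\mathbb E_\epsilon\sup_{g\in\mathcal G}\Big|\sum_{i<j}\epsilon_i\epsilon_j\,g(x_i,x_j)\Big|.$$

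We quote two textbook facts.

**Fact 3.3** (Sauer, 1972; Shelah, 1972). A class of pseudo-dimension at most $d$ realizes at most $\Pi(m)=\sum_{j\le d}\binom mj$ bit strings on any $m$ pairs. Moreover $\Pi(m)\le(m+1)^d$, and $\Pi(m)\le(em/d)^d$ for $m\ge d$.

**Fact 3.4** (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7). For any class $\mathcal F$ of real functions, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$\mathcal E(f)\le\widehat{\mathcal E}_D(f)+\frac2{\gamma n}\,\mathbb E\sup_{g\in\mathcal F}\sum_{j}\epsilon_jg(x_j)+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

## 4. Generalization Bounds Based on Rounding

In this section we replace each DKM by a finite-precision machine. The replacement does not depend on the data, so the rounded machines can simply be counted.

**Lemma 4.1.** *Let $M\ge1$ be an integer. To each member $c$ of an $(l,d,B)$-chain class one can assign $c^M:\Omega\to[-B,B]$ with $|c-c^M|\le lB/M$ everywhere, so that on any $s$ points the functions $c^M$ yield at most $\Pi(s(M-1))^l$ value vectors.*

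*Proof Sketch.* Round the output of each layer to $M$ levels and apply Fact 3.3 to the $M-1$ cut points. See Appendix B.1. □

A union bound on a double sample now gives Theorem 4.3 of Zhang & Zhang (2023).

**Theorem 4.2.** *Let $\mathcal F$ be a class of $l$-layer DKMs, that is, an $(l,d^{\rm p}_{\max},A)$-chain class, and let $0<\gamma\le4leAn$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\mathcal E(f)\le\widehat{\mathcal E}_D(f)+\sqrt{\frac{8\ln\frac2\delta+8ld^{\rm p}_{\max}\ln\frac{4leAn}\gamma}{n}}.$$

*Remark 4.3.* The condition on $\gamma$ only says that the logarithm is nonnegative. It is implicit in the original statement, where the logarithm comes from an upper bound on a covering number. The margin loss appears on both sides, so the bound also controls the misclassification probability.

## 5. Generalization Bounds Based on the Rademacher Chaos Complexity

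The kernel that maximizes the chaos depends on the signs, so it is a random vector. We approximate this single vector instead of covering the whole domain.

**Lemma 5.1.** *Let $J$ be a finite set. Let $V$ be a random vector taking finitely many values in a subclass of $[-1,1]^J$ of pseudo-dimension at most $d$. Independently of $V$, draw i.i.d. uniform queries $q_s=(a_s,t_s)\in J\times[-1,1]$, with answers $b_s=\mathbf 1[V(a_s)>t_s]$. Put $V_m=\mathbb E[V\mid q_1,b_1,\dots,q_m,b_m]$. Then for $m\ge d$,*

$$\mathbb E|V-V_m|^2\le2|J|\,\frac dm\ln\frac{em}d.$$

*Proof Sketch.* The mean squared error per coordinate is at most twice the conditional entropy of the next answer. These entropies sum to at most $\ln\Pi(m)$. See Appendix C.1. □

The same conditional means give the chaos bound.

**Lemma 5.2.** *Let $\mathcal G$ be a class of functions $\mathcal X\times\mathcal X\to[-B,B]$ of pseudo-dimension at most $d$. For every sample $D$,*

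$$\hat U_D(\mathcal G)\le42Bd.$$

*Proof Sketch.* Telescope the maximizer along $V_{16d},V_{16^2d},\dots$. The $k$-th increment has root mean square length at most $Bn(k+1)4^{-k}$. By Fact 3.3 it has few possible directions, and maximizing over them costs a factor $O(2^kd)$. The products are summable. See Appendix C.2. □

We apply this once, to the top domain $\mathcal K^l$.

**Theorem 5.3.** *For $l$-layer DMKMs, with probability at least $1-\delta$, every $f\in\mathcal B_\lambda$ satisfies*

$$\mathcal E(f)\le\widehat{\mathcal E}_D(f)+\frac{19A}{\lambda\gamma}\sqrt{\frac{d^{\rm k}_{\max}}n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{1}$$

*In particular, for $l\ge2$,*

$$\mathcal E(f)\le\widehat{\mathcal E}_D(f)+\frac8{\lambda\gamma}\sqrt{\frac{110eA^2ld^{\rm k}_{\max}\ln l}n}+\frac{4A}{\lambda\gamma\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{2n}}+\frac2{\sqrt n}.\tag{2}$$

*Remark 5.4.* Inequality (2) is Theorem 5.4 of Zhang & Zhang (2023), whose proof assumes $l\ge3$ (their Appendix C.3). For $l=1$, inequality (1) holds but (2) is false. To see this, let $x$ be uniform on $2n$ points, $y=1$ and $A=\lambda=\gamma=1$. Take the kernels $\sigma(x)\sigma(x')$ for all sign functions $\sigma$. The function equal to $1$ on the sample and $-1$ elsewhere lies in $\mathcal B_1$, has empirical risk $0$, and has expected risk at least $1/2$.

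## 6. Estimating the Rademacher Chaos Complexity from the Layers

The parameter $d^{\rm k}_{\max}$ measures the kernel domains. Since Zhang and Zhang also write the top domain as a composition of layers, one may wish to measure only the Lipschitz maps applied at each layer. Their bound holds under this reading too. This section is not needed for Theorems 4.2 and 5.3.

**Theorem 6.1.** *Let $l\ge2$, and suppose that $\mathcal K^l$ is an $(l,d,A^2)$-chain class on $\mathcal X\times\mathcal X$. Then $\hat U_D(\mathcal K^l)\le2100A^2ld\ln l$, and (2) holds with $d$ in place of $d^{\rm k}_{\max}$.*

*Proof Sketch.* Apply Lemma 5.2 to differences of successive roundings from Lemma 4.1. See Appendix D.1. □

## 7. Discussion

The shortest earlier route to (2) that we know of skips the composition of covers and applies Theorems 2 and 3 of Ying & Campbell (2010) directly to $\mathcal K^l$. That already removes $l\ln l$, so this route is the proper point of comparison. Written out in the standard way, it turns Sauer's lemma into a packing bound, builds nets at all scales, upgrades moment estimates to an exponential maximal inequality, chains over the nets, and evaluates an entropy integral.

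Our proof also uses Sauer's lemma, a moment estimate and a sum over scales, but it needs none of the intermediate theorems. The approximations are conditional means, so there is no net to construct. Their accuracy comes from the chain rule for entropy, and their number is bounded by the number of answer strings. The single moment of order $4d$ serves at every scale. Appendices C.1 and C.2 contain the whole argument, including the moment estimate.

The absence of $l$ from (1) does not mean that depth is free, because the pseudo-dimension of $\mathcal K^l$ may grow with $l$. It means that depth need not be charged again once that dimension is known.

## 8. Conclusion

We have given direct proofs of both main generalization bounds of Zhang & Zhang (2023), the second in a stronger form. The remaining architecture-specific task is to estimate the pseudo-dimension of the top kernel domain.

## A. Appendix Outline

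- Appendix B proves the DKM bound (Lemma 4.1 and Theorem 4.2).
- Appendix C proves the DMKM bound (Lemmas 5.1 and 5.2 and Theorem 5.3).
- Appendix D proves the layerwise variant (Theorem 6.1).

## B. Generalization Bounds Based on Rounding

### B.1. Proof of Lemma 4.1

Cut $[-B,B]$ into $M$ equal intervals, assigning each cut point to the interval on its left. Let $Q$ send a number to the midpoint of its interval. Fix a representation of each $c$ and set

$$c^M=Q\circ c_l\circ\dots\circ Q\circ c_1.$$

Each $Q$ adds an error of at most $B/M$, and the 1-Lipschitz layers do not enlarge earlier errors. Hence $|c-c^M|\le lB/M$.

Once the $s$ inputs to a layer are fixed, its rounded outputs are determined by $s(M-1)$ threshold bits. By Fact 3.3, each layer therefore multiplies the number of possible vectors by at most $\Pi(s(M-1))$. □

### B.2. Proof of Theorem 4.2

Write $d=d^{\rm p}_{\max}$, $\rho=A/\gamma$ and $L=\ln(4le\rho n)\ge0$. All losses lie in $[1-\rho,1]$. If $\rho\le n^{-1/2}$, the gap between the two risks is at most $n^{-1/2}$ and we are done.

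Otherwise take $M=\lceil2l\rho\sqrt n\rceil$ in Lemma 4.1. Rounding changes each loss by at most $l\rho/M\le1/(2\sqrt n)$, so it changes the gap by at most $1/\sqrt n$. Since $\rho\sqrt n>1$, the number of rounded value vectors on $2n$ points is at most

$$(1+4l\rho n^{3/2})^{ld}\le(5l\rho^2n^2)^{ld}\le e^{2ldL}.$$

Let $W=\sup_f\big(\mathcal E(f^M)-\widehat{\mathcal E}_D(f^M)\big)$. Take an independent copy $\{(x_j',y_j')\}$ of $D$ and put

$$\xi_j(f)=\psi(y_j'f^M(x_j'))-\psi(y_jf^M(x_j))\in[-1,1].$$

For $w>0$, apply Jensen's inequality, swap each pair of points at random, and bound the supremum by the sum over the distinct vectors $\xi(f)$:

$$\mathbb Ee^{nwW}\le\mathbb E\sup_fe^{w\sum_j\xi_j(f)}=\mathbb E\sup_fe^{w\sum_j\epsilon_j\xi_j(f)}\le e^{2ldL}(\cosh w)^n\le e^{2ldL+nw^2/2}.$$

Markov's inequality gives $\Pr(W>w)\le e^{2ldL-nw^2/2}$, which equals $\delta$ when $nw^2=4ldL+2\ln(1/\delta)$. Outside this event, every gap is at most

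$$w+\frac1{\sqrt n}\le\sqrt{2w^2+\frac2n}=\sqrt{\frac{8ldL+4\ln(1/\delta)+2}n}\le\sqrt{\frac{8ldL+8\ln(2/\delta)}n}.\qquad\square$$

## C. Generalization Bounds Based on the Rademacher Chaos Complexity

### C.1. Proof of Lemma 5.1

Let $b(a,t)=\mathbf 1[V(a)>t]$, and let $\pi_s(a,t)$ be its conditional mean given the first $s$ queries and answers. For $t$ uniform on $[-1,1]$ we have $V(a)=2\,\mathbb E_t\,b(a,t)-1$. Therefore

$$V(a)-V_s(a)=2\,\mathbb E_t\,[b(a,t)-\pi_s(a,t)].$$

Fix $s<m$ and write $\pi=\pi_s(q_{s+1})$. The query $q_{s+1}$ is uniform and independent of $V$ and the past. By Jensen's inequality and $1-u\le\ln(1/u)$,

$$\frac{\mathbb E|V-V_s|^2}{|J|}\le4\,\mathbb E(b_{s+1}-\pi)^2=4\,\mathbb E\,\pi(1-\pi)\le2\,\mathbb E\Big[\pi\ln\frac1\pi+(1-\pi)\ln\frac1{1-\pi}\Big].$$

The last expectation is the Shannon entropy $H(b_{s+1}\mid b_1,\dots,b_s,q_1,\dots,q_m)$, because the queries after $q_{s+1}$ are independent of everything before them. The left side is nonincreasing in $s$, because conditional means are orthogonal projections. Summing over $s=0,\dots,m-1$ and using the chain rule and Fact 3.3, we get

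$$\frac m{|J|}\,\mathbb E|V-V_m|^2\le2H(b_1,\dots,b_m\mid q_1,\dots,q_m)\le2\ln\Pi(m)\le2d\ln\frac{em}d.\qquad\square$$

### C.2. Proof of Lemma 5.2

We may assume $B=1$ and $n\ge2$. Let $J=\{(i,j):1\le i<j\le n\}$, so that $2|J|\le n^2$, and let $Z=(\epsilon_i\epsilon_j)_{(i,j)\in J}$. We use the inequality of Bonami (1970), whose short standard proof is recalled below: for even $p$ and fixed $u\in\mathbb R^J$,

$$\|\langle Z,u\rangle\|_p\le(p-1)|u|.\tag{3}$$

Choose any $g_\epsilon\in\mathcal G$ for each sign vector $\epsilon$, and put $V=(g_\epsilon(x_i,x_j))_{(i,j)\in J}$. There are finitely many sign vectors, so it suffices to prove $\mathbb E|\langle Z,V\rangle|\le42dn$ for every such choice.

Draw the queries of Lemma 5.1 independently of $\epsilon$. Set $P_0=0$, $P_k=V_{16^kd}$ for $k\ge1$, and $\Delta_k=P_{k+1}-P_k$. Since $\Delta_k$ is a conditional mean of $V-P_k$, Lemma 5.1 gives

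$$\mathbb E|\Delta_k|^2\le\mathbb E|V-P_k|^2\le n^2\,\frac{1+k\ln16}{16^k}\le n^2\,\frac{(k+1)^2}{16^k}.\tag{4}$$

For $k=0$ this holds simply because $|V|\le n$. In particular, $V=\sum_{k\ge0}\Delta_k$ in $L^2$.

Now fix the queries. The vector $\Delta_k$ is a function of the first $16^{k+1}d$ answers, so by Fact 3.3 it has at most $(16^{k+1}e)^d$ possible values. Normalize the nonzero ones to unit vectors $u$, and let $S_k$ be the largest of the numbers $|\langle Z,u\rangle|$, or $0$ if there are none. Then $|\langle Z,\Delta_k\rangle|\le S_k|\Delta_k|$.

This set of unit vectors depends only on the queries, so it is independent of $\epsilon$. Bounding $S_k^{4d}$ by the sum over the set and using (3) with $p=4d$ yields

$$\|S_k\|_2\le\|S_k\|_{4d}\le(16^{k+1}e)^{1/4}\cdot4d=8e^{1/4}\,2^kd.\tag{5}$$

By Cauchy–Schwarz, (4) and (5),

$$\mathbb E|\langle Z,V\rangle|\le\sum_{k\ge0}\|S_k\|_2\sqrt{\mathbb E|\Delta_k|^2}\le8e^{1/4}dn\sum_{k\ge0}\frac{k+1}{2^k}=32e^{1/4}dn<42dn.\qquad\square$$

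*Proof of (3).* Let $p=2r$, and let $\sigma$ be a uniform sign independent of $(X,Y)$. Expand $\mathbb E(X+\sigma Y)^p$, in which the odd powers of $\sigma$ vanish. Hölder's inequality and the estimate $\binom{2r}{2j}=\binom rj\prod_{i=1}^j\frac{2r-2i+1}{2i-1}\le\binom rj(p-1)^j$ give

$$\|X+\sigma Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2.$$

Iterating this over $j$ and then over $i$, we obtain

$$\Big\|\sum_j\epsilon_j\sum_{i<j}u_{ij}\epsilon_i\Big\|_p^2\le(p-1)\sum_j\Big\|\sum_{i<j}u_{ij}\epsilon_i\Big\|_p^2\le(p-1)^2|u|^2.\qquad\square$$

### C.3. Proof of Theorem 5.3

If $\|f\|_{\mathcal H_K}\le1/\lambda$, the reproducing property and Cauchy–Schwarz give

$$\sum_j\epsilon_jf(x_j)\le\frac1\lambda\Big(\sum_{i,j}\epsilon_i\epsilon_jK(x_i,x_j)\Big)^{1/2}\le\frac1\lambda\Big(nA^2+2\Big|\sum_{i<j}\epsilon_i\epsilon_jK(x_i,x_j)\Big|\Big)^{1/2}.$$

By Jensen's inequality, the middle term of Fact 3.4 for $\mathcal B_\lambda$ is therefore at most

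$$\frac2{\lambda\gamma}\sqrt{\frac{A^2+2\,\mathbb E\,\hat U_D(\mathcal K^l)}n}.\tag{6}$$

Lemma 5.2 gives $\hat U_D(\mathcal K^l)\le42A^2d^{\rm k}_{\max}$. Since $d^{\rm k}_{\max}\ge1$ and $2\sqrt{85}<19$, inequality (1) follows. For $l\ge2$ we have $8\sqrt{110e\,l\ln l}>160$, so (1) implies (2). □

## D. Estimating the Rademacher Chaos Complexity from the Layers

### D.1. Proof of Theorem 6.1

For $k\ge1$ let $K^{[k]}$ be the rounding of $K$ from Lemma 4.1 with $M=l^{4k+1}$, and let $K^{[0]}=0$. Then $|K-K^{[k]}|\le16^{-k}A^2$ for all $k\ge0$. Hence $K=\sum_{k\ge1}(K^{[k]}-K^{[k-1]})$, and the class $\mathcal G_k$ of $k$-th differences is bounded by $17\cdot16^{-k}A^2$.

Suppose that $\mathcal G_k$ realizes every bit string on $s\ge d$ pairs, and write $v=s/(ld)$. Counting the value vectors of both roundings gives $2^s\le(ev\,l^{4k+2})^{2ld}$. Since $\ln(ev)\le v/8+\ln8\le v/8+3\ln l$, this implies

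$$v\ln2\le v/4+(8k+10)\ln l,\qquad\text{so}\qquad v\le41k\ln l.$$

Thus $\mathcal G_k$ has pseudo-dimension at most $41kld\ln l$. By Lemma 5.2 and $\sum_{k\ge1}k16^{-k}=16/225$,

$$\hat U_D(\mathcal K^l)\le\sum_{k\ge1}\hat U_D(\mathcal G_k)\le42\cdot17\cdot41\cdot\frac{16}{225}\,A^2ld\ln l\le2100A^2ld\ln l.$$

Substituting in (6), and using $\sqrt{a+b}\le\sqrt a+\sqrt b$ and $2\sqrt{4200}<8\sqrt{110e}$, gives (2) with $d$ in place of $d^{\rm k}_{\max}$. □
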